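\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\mm}{\mathrm{m}}
\newcommand{\cc}{\mathrm{c}}

\begin{document}

\title{A Corrected Market Structure Comparison\\ for Optimal Incentives in Renewable Investments,\\ with a Short Proof}
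\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A\"id, Kemper and Touzi state that a regulator does at least as well with two specialised energy producers as with one integrated producer of the same risk aversion. We show that this theorem is false as stated. Even with equal total reservation levels, the ranking is strictly reversed whenever the congestion cost is non-zero and the horizon is short enough. We replace it by a necessary and sufficient condition, under the convention that the regulator selects the equilibrium. In particular, two firms are strictly preferred if congestion is small enough and their total reservation level does not exceed that of the single firm. The proof computes both second-best values over all contracts by one argument, based on Girsanov's theorem and H\"older's inequality. It needs no backward SDE, martingale representation or Hamilton--Jacobi--Bellman equation.
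\end{abstract}

\noindent\textit{JEL classification:} C72, D86, Q28.

\noindent\textit{Keywords:} Moral Hazard, Several Agents, Volatility Control, Risk Sharing, Renewable Energy.

\section{Introduction}

This paper examines whether a regulator who wants to replace emissive electricity by renewable electricity should deal with one producer or with two. We use the model of \citet{AKT}, hereafter AKT.\footnote{References are to the revised preprint, in which the theorem ``Market structure comparison'' is stated in Section~3 and argued in Appendix~A.3. The abstract of the journal version announces the same ranking.} The regulator observes the output of a conventional and of a renewable technology, but not the efforts spent on investment and on volatility reduction. All parties have exponential utility, and a congestion parameter $\eps$ links the two investment costs. Either one firm runs both technologies, or each technology has its own firm.

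The main theorem of AKT compares the regulator's values $V_\rP^{\mm}$ with one firm and $V_\rP^{\cc}$ with two. For firms of equal risk aversion, with reservation certainty equivalents $R_0^\mm$ and $R_1^\cc,R_2^\cc$, it asserts that
\begin{equation}\label{claim}
R_0^\mm\le R_1^\cc+R_2^\cc\quad\Longrightarrow\quad V_\rP^{\mm}\le V_\rP^{\cc}.
\end{equation}
Their argument rests on the reduction of \citet{CPT}, hence on second-order backward SDEs. It then goes through two Hamilton--Jacobi--Bellman (HJB) equations and two nonlinear systems whose solvability is left to numerical verification.

\medskip

\emph{Statement \eqref{claim} is false, so we do not prove it as it stands.} One defect is minor: the hypothesis points the wrong way, since raising $R_1^\cc$ lowers $V_\rP^{\cc}$ without bound. The other persists when $R_0^\mm=R_1^\cc+R_2^\cc$. For every $\eps\neq0$, the single firm is then strictly better on all sufficiently short horizons, whatever contracts are offered to the two firms and whichever equilibrium they play. We also give an explicit counterexample for each horizon.

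What we prove instead is the exact condition. If the firms have equal risk aversion and the regulator selects the equilibrium, then $V_\rP^{\mm}\le V_\rP^{\cc}$ if and only if $R_1^\cc+R_2^\cc-R_0^\mm\le\Delta$. Here $\Delta$ is the time integral of the difference between the values of two concave programmes in two variables. It is positive when $|\eps|$ is small enough, and also when the production noise is scaled up enough. Along the way we show that the restricted contract form used by AKT for two firms entails no loss, a point they leave open.

The proof treats both market structures together. A linear contract gives a lower bound on the value. For the upper bound, a single deviation in the drift shows that each firm must carry an amount of risk equal to its marginal investment cost. H\"older's inequality then says that the remaining risk is at best shared efficiently among the other parties.

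\medskip

Several ingredients come from earlier work. The optimality of linear contracts under exponential utility is due to \citet{HM87}, and the first-order approach in continuous time to \citet{SS}. See \citet{Sung} for controlled volatility and \citet{EP} for several agents. The closest method is that of \citet{CH}, who bound the value by dropping the incentive constraint on the quadratic variation. We use the same relaxation, but avoid their backward SDEs and their weak uniqueness assumption. Their approach is developed further by \citet{CHPT}, and \citet{HT} replace the Principal's HJB equation by a backward SDE. These three papers cover much more general single-agent models than the one studied here. The addition of risk tolerances goes back to \citet{Wilson}, and \citet{MR} solve the problem without moral hazard by the reverse H\"older inequality. That incentives can favour grouping tasks in one job is known from \citet{Itoh}. Finally, the rebate form of the contracts and, up to a change of variables, the two static programmes are those of AKT. None of the results in this paragraph is used in our proofs.

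\medskip

Section~\ref{sec:model} recalls the model and Section~\ref{sec:results} states the results. Section~\ref{sec:solution} solves the regulator's problem, Section~\ref{sec:example} works out the counterexample, and Section~\ref{sec:conclusion} concludes. The remaining computations are in the Appendix.

\section{The two market structures}\label{sec:model}

\subsection{Controlled dynamics and cost of effort}

Fix $T,h>0$, $p\in\R$, $k_1<0<k_2$, $\delta_i\ge0$, positive constants $l_i,q_i,\sigma_{i,j},\Phi_{i,j}$ for $i,j=1,2$, and $\eps$ with $\eps^2<q_1q_2$. The index other than $i$ is written $-i$. Let $X$ be the canonical process on $C([0,T],\R^2)$, and let $B_i:=(0,\sigma_{i,1}]\times(0,\sigma_{i,2}]$.

A \emph{control} $(\P,a,b)$ consists of a law $\P$ for $X$, with prescribed initial point $X_0$, and progressively measurable efforts $a^i\in\R$, $b^i\in B_i$, such that
\begin{equation}\label{dyn}
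\dd X^i_t=(a^i_t-\delta_iX^i_t)\dd t+\dd M^i_t,\qquad \dd\langle M^i,M^j\rangle_t=\one_{\{i=j\}}|b^i_t|^2\dd t,
\end{equation}
for continuous $\P$-martingales $M^i$ starting at zero. This is the martingale form of the dynamics of AKT, where $\dd M^i=b^i\cdot\dd W^i$. As they do, we require the stochastic exponential
\begin{equation}\label{adm}
\Ec\Big(-\sum_i\int_0^\cdot a^i_t|b^i_t|^{-2}\dd M^i_t\Big)_T
\end{equation}
to be well defined and of mean one.\footnote{Stochastic calculus under $\P$ takes place in the usual augmentation of the canonical filtration. Its predictable processes have versions predictable for the canonical filtration, so no new efforts arise. The brackets $\langle X^i\rangle$ are defined pathwise, simultaneously for all controls \citep{Kar}.} The costs of effort are
\[
g_i(a):=l_ia_i+\tfrac12q_ia_i^2+\tfrac12\eps a_1a_2,\qquad \phi_i(b):=\sum_{j}\Phi_{i,j}\big(b_j^{-2}-\sigma_{i,j}^{-2}\big)\ge0,\quad b\in B_i.
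\]
The total investment cost $g:=g_1+g_2$ is strongly convex.

\subsection{Regulator facing one or two producers}

Let $\Nc$ be the set of firms, $n(i)$ the owner of technology $i$, and $I_n:=\{i:n(i)=n\}$. In structure $\mm$ there is one firm, $\Nc=\{\rA\}$, with reservation level $R_\rA=R_0^\mm$. In structure $\cc$ we have $\Nc=\{1,2\}$, $n(i)=i$ and $R_i=R_i^\cc$. A \emph{party} is a firm or the regulator $\rP$.

A contract $\xi=(\xi_n)_{n\in\Nc}$ is a family of real measurable functions of the path of $X$. The terminal wealths are
\begin{align*}
Y_n&:=\xi_n+\sum_{i\in I_n}\int_0^T\big\{pX^i_t-g_i(a_t)-\phi_i(b^i_t)\big\}\dd t,\qquad n\in\Nc,\\
Y_\rP&:=-\sum_{n\in\Nc}\xi_n+\sum_i\int_0^T(k_i-p)X^i_t\,\dd t-\frac h2\langle X^1+X^2\rangle_T.
\end{align*}
Party $n$ has utility $U_n(x)=-e^{-\eta_nx}$ with $\eta_n>0$. It therefore maximises $\CE_{\eta_n}(Y_n)$, where
\[
\CE_\eta(Y):=-\tfrac1\eta\log\E^\P\big[e^{-\eta Y}\big]\in[-\infty,\infty).
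\]
A control is an \emph{equilibrium} for $\xi$ if no firm $n$ does better under another control with the same efforts $(a^i,b^i)$ for $i\notin I_n$. With one firm, this is just a best response. The regulator's second-best value is
\begin{equation}\label{value}
V_\rP:=\sup\big\{\E^\P[U_\rP(Y_\rP)]:\ \xi\in\mathcal C,\ (\P,a,b)\text{ equilibrium for }\xi,\ \CE_{\eta_n}(Y_n)\ge R_n\ \forall n\in\Nc\big\}.
\end{equation}
Superscripts $\mm$ and $\cc$ are added when the structure matters.

Here $\mathcal C$ is any class containing all \emph{bounded} contracts, meaning those bounded by one constant almost surely under every control. This covers the class of AKT, which is defined by exponential moments uniform over controls, as well as the class of all contracts. In \eqref{value} the regulator selects the equilibrium. AKT adopt this convention for one firm. For two firms they take the equilibrium to be unique, in which case there is nothing to select.

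\section{Main results}\label{sec:results}

The social value of a unit of capacity at time $t$ is
\[
w_i(t):=k_i\int_t^Te^{-\delta_i(s-t)}\dd s .
\]
The market structure enters through two quantities. The first is the marginal cost $y_i(a)$ of $a_i$ to its owner. The second is the joint risk aversion $\bar\eta_i$ of all the other parties:
\begin{equation}\label{ybar}
\begin{aligned}
y_i^\mm(a)&=l_i+q_ia_i+\eps a_{-i},&\qquad 1/\bar\eta_i^\mm&=1/\eta_\rP,\\
y_i^\cc(a)&=l_i+q_ia_i+\tfrac12\eps a_{-i},&\qquad 1/\bar\eta_i^\cc&=1/\eta_\rP+1/\eta_{-i}.
\end{aligned}
\end{equation}
In both cases $y=(y_1,y_2)$ is an affine bijection of $\R^2$. For $\theta>0$, set
\[
\psi_i(\theta):=\min_{b\in B_i}\big\{\phi_i(b)+\tfrac12\theta|b|^2\big\},\quad\text{attained at}\quad \hat b_{i,j}(\theta)=\sigma_{i,j}\wedge(2\Phi_{i,j}/\theta)^{1/4}.
\]
Then $\psi_i\ge0$ and $\psi_i'=\frac12|\hat b_i|^2>0$. For $w,a\in\R^2$, define
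\begin{equation}\label{static}
\begin{gathered}
\theta_i(w,a):=h+\eta_{n(i)}\,y_i(a)^2+\bar\eta_i\big(w_i-y_i(a)\big)^2,\\
\Psi(w,a):=w\cdot a-g(a)-\sum_i\psi_i\big(\theta_i(w,a)\big),\qquad H(w):=\max_{a\in\R^2}\Psi(w,a).
\end{gathered}
\end{equation}
Appendix~\ref{app:static} checks that $\Psi(w,\cdot)$ is strongly concave, that its maximiser is locally Lipschitz in $w$, and that $H$ is continuous in $(w,\eps)$.

Let $a^*(t)$ be the maximiser at $w(t)$, and put $\theta_i^*:=\theta_i(w,a^*)$ and $b^{*i}:=\hat b_i(\theta^*_i)$. For every party $n$, define the Lipschitz functions of time
\begin{equation}\label{z}
z_{n,i}:=y_i(a^*)\quad\text{if }n=n(i),\qquad z_{n,i}:=\frac{\bar\eta_i}{\eta_n}\big(w_i-y_i(a^*)\big)\quad\text{otherwise}.
\end{equation}

\begin{Proposition}[Second-best values and contracts]\label{prop}
In each market structure, and for all positive risk aversions,
\[
V_\rP=U_\rP\Big(v-\sum_{n\in\Nc}R_n\Big),\qquad v:=w(0)\cdot X_0+\int_0^TH(w(t))\dd t .
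\]
For suitable constants $c_n$, the rebate contracts
\begin{gather*}
\xi_n=c_n+\sum_i\Big\{\int_0^T\pi_{n,i}\,(X^i_t-X^i_0)\dd t-\frac12\int_0^Tr_{n,i}\,\dd\langle X^i\rangle_t+z_{n,i}(T)(X^i_T-X^i_0)\Big\},\\
\pi_{n,i}:=-\dot z_{n,i}+\delta_iz_{n,i}-p\one_{\{i\in I_n\}},\qquad r_{n,i}:=\theta_i^*\one_{\{i\in I_n\}}-\eta_nz_{n,i}^2,
\end{gather*}
have an equilibrium with efforts $(a^*,b^*)$ which meets the participation constraints and yields this value. They are thus optimal whenever they belong to $\mathcal C$.
\end{Proposition}

The trade-off between the two structures can be read from \eqref{ybar}. A second firm is one more party able to absorb risk, so $\bar\eta_i^\cc<\bar\eta_i^\mm$. On the other hand, each specialised firm pays only half of the congestion cost, so $y^\cc$ differs from the social marginal cost $\nabla g=y^\mm$. The regulator can correct this distortion only by changing the risk that the firms bear. The net effect is
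\[
\Delta:=\int_0^T\big(H^\cc-H^\mm\big)(w(t))\,\dd t .
\]

\begin{Theorem}[Corrected market structure comparison]\label{thm}
Assume $\eta_\rA=\eta_1=\eta_2$. Then
\[
V_\rP^\mm\le V_\rP^\cc\quad\Longleftrightarrow\quad R_1^\cc+R_2^\cc-R_0^\mm\le\Delta .
\]
Moreover, the other parameters being fixed in each case:
\begin{enumerate}[\upshape(i)]
\item $\Delta>0$ for $\eps=0$, and for all sufficiently small $|\eps|$.
\item For any $\eps$, we have $\Delta>0$ once $(\sigma,\Phi)$ is replaced by $(\lambda\sigma,\lambda^4\Phi)$ with $\lambda$ sufficiently large.
\item If $\eps\ne0$, there is $\rho>0$, independent of $T$, $k$ and $\delta$, such that $\Delta<0$ whenever $|k_i|\min(T,1/\delta_i)\le\rho$ for $i=1,2$, with $1/0=\infty$.
\end{enumerate}
\end{Theorem}

\noindent\textbf{Proof}: See Appendix~\ref{app:compare}.

\medskip

In cases (i) and (ii), the ranking of AKT holds strictly as soon as $R_0^\mm\ge R_1^\cc+R_2^\cc$. In case (iii) it fails for $R_0^\mm=R_1^\cc+R_2^\cc$. Hence reversing the hypothesis of \eqref{claim} does not repair the statement.

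The gap in their Appendix~A.3 is the following. The argument needs two-firm payment rates which reproduce both the efforts and the risk terms of the single firm. It matches the risk terms by keeping the direct rates and setting the cross rates to zero. No free variable then remains to match the efforts. Since the direct rates equal the marginal costs, equal efforts would require $y^\cc(a)=y^\mm(a)$, that is, $\eps a=0$.

\section{Solution of the regulator's problem}\label{sec:solution}

We prove Proposition~\ref{prop} from three standard facts.

\begin{enumerate}
\item[(N)] \emph{Novikov's criterion.} If $N$ is a continuous local martingale with $N_0=0$ and $\langle N\rangle_T$ bounded, then $\E[\Ec(N)_T]=1$. In particular $\CE_\eta\big(N_T+\frac\eta2\langle N\rangle_T\big)=0$.
\item[(G)] \emph{Girsanov's theorem} \citep[Theorem III.3.11]{JS}. Let $\Q\sim\P$ have density process $D$, and let $N$ be a continuous $\P$-local martingale. Then $N-\int D_-^{-1}\dd\langle N,D\rangle$ is a $\Q$-local martingale, and brackets are unchanged. By the Kunita--Watanabe inequality, the correction has a predictable density with respect to $\dd\langle N\rangle$.
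\item[(H)] \emph{H\"older's inequality.} If $1/\gamma=\sum_n1/\eta_n$, then $\E[e^{-\gamma\sum_nZ_n}]\le\prod_n\E[e^{-\eta_nZ_n}]^{\gamma/\eta_n}$. Equivalently, $\sum_n\CE_{\eta_n}(Z_n)\le\CE_\gamma(\sum_nZ_n)$.
\end{enumerate}

Since $\dot w_i=\delta_iw_i-k_i$ and $w_i(T)=0$, integration by parts gives
\begin{equation}\label{ibp}
\int_0^Tk_iX^i_t\,\dd t=w_i(0)X^i_0+\int_0^Tw_i\,\big(\dd X^i_t+\delta_iX^i_t\dd t\big).
\end{equation}
Under any contract and control, the total wealth $S:=Y_\rP+\sum_{n\in\Nc}Y_n$ is therefore
\begin{equation}\label{S}
S=w(0)\cdot X_0+\int_0^Tw\cdot\dd M+\int_0^T\Big\{w\cdot a-g(a)-\sum_i\Big(\phi_i(b^i)+\frac h2|b^i|^2\Big)\Big\}\dd t .
\end{equation}

\subsection{The Contract}\label{sec:lower}

The efforts $(a^*,b^*)$ are deterministic and continuous, and $b^*$ stays away from zero. With the Gaussian law $\P^*$ solving \eqref{dyn}, they form a control by (N). For each firm $n$, set
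\begin{gather}
f_n(t,a,b):=z_n(t)\cdot a-\sum_{i\in I_n}\big\{g_i(a)+\phi_i(b^i)+\tfrac12\theta_i^*(t)|b^i|^2\big\},\qquad f_n^*:=f_n(\cdot,a^*,b^*),\notag\\
\xi_n:=R_n-\int_0^T\Big(f_n^*+\sum_{i\in I_n}pX^i_t\Big)\dd t+\sum_i\int_0^T\Big\{z_{n,i}\big(\dd X^i_t+\delta_iX^i_t\dd t\big)-\frac12r_{n,i}\,\dd\langle X^i\rangle_t\Big\}.\label{xi}
\end{gather}
The $\dd X$-integrals are defined pathwise by parts, which gives the rebate form of Proposition~\ref{prop}. Write $N^n:=\int z_n\cdot\dd M$ for every party $n$. Under any control, substitution gives
\begin{equation}\label{Yn}
Y_n=R_n+N^n_T+\frac{\eta_n}2\langle N^n\rangle_T+\int_0^T\big\{f_n(t,a_t,b_t)-f_n^*(t)\big\}\dd t,\qquad n\in\Nc .
\end{equation}
If only firm $n$ departs from $(a^*,b^*)$, the last integrand is non-positive. Indeed, $f_n$ is concave in $(a_i)_{i\in I_n}$, with partial derivatives $z_{n,i}-y_i(a^*)=0$ at $a^*$, and $b^{*i}$ minimises $\phi_i(b)+\frac12\theta_i^*|b|^2$. By (N), the firm's certainty equivalent is at most $R_n$, with equality if it does not deviate. So $(\P^*,a^*,b^*)$ is an equilibrium and meets the participation constraints.

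By \eqref{z}, sums over all parties satisfy $\sum_nz_{n,i}=w_i$ and $h+\sum_n\eta_nz_{n,i}^2=\theta_i^*$. Subtracting \eqref{Yn} from \eqref{S}, we find at this equilibrium
\[
Y_\rP=v-\sum_{n\in\Nc}R_n+N^\rP_T+\frac{\eta_\rP}2\langle N^\rP\rangle_T .
\]
Thus $\CE_{\eta_\rP}(Y_\rP)=v-\sum_{n\in\Nc}R_n$ by (N). In case $\xi\notin\mathcal C$, Appendix~\ref{app:bounded} approaches the same value with bounded contracts.

\subsection{The Upper Bound}

Now take any contract and any equilibrium $(\P,a,b)$ meeting the participation constraints. For each firm $n$, the variable $e^{-\eta_nY_n}$ is positive and integrable. Let $\Q_n\sim\P$ be the probability with density proportional to it. We write $y_i$ for $y_i(a_t)$.

\begin{Lemma}[First-order condition]\label{foc}
For $i\in I_n$, the process $\widetilde M^i:=M^i+\eta_n\int_0^\cdot y_i|b^i|^2\dd t$ is a $\Q_n$-local martingale.
\end{Lemma}

\begin{proof}
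Put $\Sigma:=|b^i|^2$, so that $0<\Sigma\le\bar\Sigma:=\sigma_{i,1}^2+\sigma_{i,2}^2$. By (G) there is a predictable $\zeta$ such that $L:=M^i+\eta_n\int\zeta\Sigma\,\dd t$ is a $\Q_n$-local martingale. Let $\mu$ be $(\zeta-y_i)/(q_i\bar\Sigma)$ truncated to $[-1,1]$. Then
\[
\mu(\zeta-y_i)\ge q_i\Sigma\mu^2 .
\]
Let firm $n$ replace $a^i$ by $a^i+\mu\Sigma$, with the law $\dd\P'=\Ec(\int\mu\,\dd M^i)_T\,\dd\P$. This is a control: \eqref{dyn} holds by (N) and (G), and the new exponential \eqref{adm} multiplied by $\dd\P'/\dd\P$ equals the old one. Along each path, the firm's cost increases by $\int_0^T(y_i\mu\Sigma+\frac12q_i\mu^2\Sigma^2)\dd t$. Its new wealth $Y_n'$ cannot give it a higher utility, so
\begin{align*}
1\le\frac{\E^{\P'}[e^{-\eta_nY_n'}]}{\E^\P[e^{-\eta_nY_n}]}
&=\E^{\Q_n}\Big[\Ec\Big(\int\mu\,\dd L\Big)_T\exp\Big(\eta_n\int_0^T\big\{(y_i-\zeta)\mu\Sigma+\tfrac12q_i\mu^2\Sigma^2\big\}\dd t\Big)\Big]\\
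&\le\E^{\Q_n}\Big[\Ec\Big(\int\mu\,\dd L\Big)_T\exp\Big(-\frac{\eta_nq_i}2\int_0^T\mu^2\Sigma^2\dd t\Big)\Big].
\end{align*}
The stochastic exponential is positive and has $\Q_n$-mean one by (N). Hence $\mu=0$, that is $\zeta=y_i$, $\dd t\otimes\P$-almost everywhere.
\end{proof}

Let $u=(u_1,u_2)$ be a bounded progressively measurable process. For each firm $n$, define
\[
\Pi_n:=\sum_{i\in I_n}\Big\{\int_0^Tu_i\,\dd M^i+\frac{\eta_n}2\int_0^T\big(y_i^2-(y_i-u_i)^2\big)|b^i|^2\dd t\Big\}.
\]
Then $e^{\eta_n\Pi_n}=\Ec\big(\eta_n\sum_{i\in I_n}\int u_i\,\dd\widetilde M^i\big)_T$, which has $\Q_n$-mean one by Lemma~\ref{foc} and (N). In other words, the firm is indifferent to giving up $\Pi_n$:
\[
\CE_{\eta_n}(Y_n-\Pi_n)=\CE_{\eta_n}(Y_n)\ge R_n .
\]
Let $1/\gamma$ be the sum of $1/\eta_n$ over all parties, so that $1/\gamma=1/\eta_{n(i)}+1/\bar\eta_i$ for each $i$. By (H),
\begin{equation}\label{holder}
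\CE_{\eta_\rP}(Y_\rP)+\sum_{n\in\Nc}R_n\le\CE_\gamma\Big(S-\sum_{n\in\Nc}\Pi_n\Big).
\end{equation}
With $N:=\int(w-u)\cdot\dd M$, identity \eqref{S} gives
\begin{equation}\label{rest}
S-\sum_{n\in\Nc}\Pi_n=w(0)\cdot X_0+N_T+\frac\gamma2\langle N\rangle_T+\int_0^TF_t\,\dd t,
\end{equation}
where
\begin{gather*}
F:=w\cdot a-g(a)-\sum_i\big\{\phi_i(b^i)+\tfrac12\Theta_i|b^i|^2\big\},\\
\Theta_i:=h+\eta_{n(i)}y_i^2+\gamma(w_i-u_i)^2-\eta_{n(i)}(y_i-u_i)^2 .
\end{gather*}

It remains to choose a bounded $u$ for which $F\le H(w)$. As $g$ grows quadratically, there is $K$ such that $w(t)\cdot a-g(a)\le H(w(t))$ for all $t$ and all $|a|>K$.
\begin{itemize}
\item Where $|a_t|>K$, take $u=0$. Then $\Theta_i>0$, so $F\le w\cdot a-g(a)\le H(w)$.
\item Where $|a_t|\le K$, take $u_i:=y_i-(\bar\eta_i/\eta_{n(i)})(w_i-y_i)$. Then $w_i-u_i=(\bar\eta_i/\gamma)(w_i-y_i)$, and the last two terms of $\Theta_i$ add up to $\bar\eta_i(w_i-y_i)^2$. Thus $\Theta_i=\theta_i(w,a)$, and $F\le\Psi(w,a)\le H(w)$.
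\end{itemize}
By \eqref{rest} and (N), the right-hand side of \eqref{holder} is at most $v$. Together with Section~\ref{sec:lower}, this proves Proposition~\ref{prop}.\hfill$\Box$

\section{A numerical counterexample}\label{sec:example}

The failure of \eqref{claim} is not confined to short horizons. For any $T>0$, take all risk aversions equal to $1$, all reservation levels equal to $0$, any $p$ and $X_0$, and
\[
h=l_i=1,\quad q_i=3,\quad \delta_i=0,\quad k=(-1,1),\quad \sigma_{i,j}^2=\tfrac12,\quad \Phi_{i,j}=(1+T)^2 .
\]
Then $w(t)=(-s,s)$ with $s=T-t$, and $\psi_i(\theta)=\theta/2$ for $\theta\le8(1+T)^2$. Write $a=(\alpha-\beta,\alpha+\beta)$. Replacing $\psi_i(\theta)$ by $\theta/2$ in \eqref{static} gives the following quadratics.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{cclll}
\toprule
$\eps$ & structure & objective & maximiser $(\alpha,\beta)$ & maximum\\
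\midrule
$2$ & $\mm$ & $-3-22\alpha-55\alpha^2-s^2+4s\beta-3\beta^2$ & $(-\frac15,\frac{2s}3)$ & $-\frac45+\frac{s^2}3$\\
$2$ & $\cc$ & $-\frac52-14\alpha-29\alpha^2-\frac{s^2}2+4s\beta-7\beta^2$ & $(-\frac7{29},\frac{2s}7)$ & $-\frac{47}{58}+\frac{s^2}{14}$\\
$0$ & $\mm$ & $-3-14\alpha-21\alpha^2-s^2+8s\beta-21\beta^2$ & $(-\frac13,\frac{4s}{21})$ & $-\frac23-\frac{5s^2}{21}$\\
$0$ & $\cc$ & $-\frac52-11\alpha-\frac{33}2\alpha^2-\frac{s^2}2+5s\beta-\frac{33}2\beta^2$ & $(-\frac13,\frac{5s}{33})$ & $-\frac23-\frac{4s^2}{33}$\\
\bottomrule
\end{tabular}
\end{center}

At each maximiser, $|y_i|$ and $|w_i-y_i|$ are at most $1+T$, so $\theta_i<8(1+T)^2$. The concave function $\Psi(w,\cdot)$ therefore agrees with the quadratic near that point, and the last column is exactly $H(w(t))$. Integrating in time,
\[
\Delta=-\frac{3T}{290}-\frac{11T^3}{126}<0\quad\text{for }\eps=2,\qquad\qquad \Delta=\frac{3T^3}{77}>0\quad\text{for }\eps=0 .
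\]
For $\eps=2$ all the assumptions behind \eqref{claim} hold, and yet $V_\rP^\cc<V_\rP^\mm$.

\section{Conclusion}\label{sec:conclusion}

In this model, the regulator's value over all contracts follows from a first-order condition and H\"older's inequality, with one firm as with two. Neither structure is always better. Splitting the producer improves the sharing of risk, but it creates a congestion externality which can be costly to correct. For equal risk aversions and equal total reservation levels, the sign of $\Delta$ decides between the two.

\appendix
\section{Detailed computations}

\subsection{The static problem}\label{app:static}

For $r>0$, the function $r\mapsto\psi_i(r^2)$ has derivative $\sum_j\min(\sigma_{i,j}^2r,\sqrt{2\Phi_{i,j}})$, so it is increasing and convex. Moreover $\sqrt{\theta_i(w,a)}$ is the Euclidean norm of an affine function of $a$. Hence $\psi_i(\theta_i(w,\cdot))$ is convex, and $\Psi(w,\cdot)$ is strongly concave, with modulus the smallest eigenvalue $c>0$ of the Hessian of $g$.

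Its unique maximiser $\hat a(w)$ satisfies $\Psi(w,0)\le w\cdot\hat a-g(\hat a)$, so it is locally bounded in $(w,\eps)$. Since $\Psi$ is continuous in $(w,a,\eps)$, it follows that $H$ is continuous in $(w,\eps)$. Finally, strong concavity and the first-order conditions give
\[
c\,|\hat a(w)-\hat a(w')|\le\big|\nabla_a\Psi(w',\hat a(w))-\nabla_a\Psi(w,\hat a(w))\big| .
\]
As $\psi_i'$ is Lipschitz on $[h,\infty)$, the map $\nabla_a\Psi$ is locally Lipschitz, and so is $\hat a$.

\subsection{Bounded contracts}\label{app:bounded}

Let $\tau_m:=\inf\{t:|X_t-X_0|\ge m\}\wedge T$, and define $w_i^p$ like $w_i$ with $p$ in place of $k_i$. We modify Section~\ref{sec:lower} for $t>\tau_m$ as follows. For each firm, replace $z_{n,i}$ by $z^p_{n,i}:=w_i^p\one_{\{i\in I_n\}}$, and replace $a^*$ by $y^{-1}(w^p)$. Keep $\theta^*$ and $b^*$, and define $r_{n,i}$, $f_n$, $f_n^*$ and $\xi_n$ by the same formulas.

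The new drift is realised by a law $\P_m$, obtained from $\P^*$ by a Girsanov change whose integrand is bounded and vanishes on $[0,\tau_m]$. The equilibrium argument used only that the rates are bounded, that $z_{n(i),i}=y_i(a^*)$, and that $b^{*i}=\hat b_i(\theta_i^*)$. These properties persist, so we again have an equilibrium giving $R_n$ to firm $n$.

The new contract is bounded. Indeed, by \eqref{ibp} with $p$ in place of $k_i$, the right-hand side of \eqref{xi} equals
\[
\sum_i\int_0^{\tau_m}(z_{n,i}-z^p_{n,i})\big(\dd X^i_t+\delta_iX^i_t\dd t\big)
\]
plus terms bounded uniformly over controls. This integral is bounded by integration by parts.

On $\{\tau_m=T\}$, we have $\dd\P_m/\dd\P^*=1$ and the regulator's wealth is unchanged. In particular $\P_m(\tau_m<T)=\P^*(\tau_m<T)\to0$. By \eqref{S} and \eqref{Yn}, under $\P_m$ her wealth is a bounded variable plus a stochastic integral with bounded bracket, with bounds independent of $m$. So $\E^{\P_m}[e^{-2\eta_\rP Y_\rP}]$ is bounded in $m$ by (N). By the Cauchy--Schwarz inequality, her expected utility tends to $U_\rP(v-\sum_{n\in\Nc}R_n)$.

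These contracts, like \eqref{xi}, have the form to which AKT restrict the two-firm problem, with $Z=z$ and $\Gamma^i=-\theta_i^*$ in their notation. Their restricted value therefore equals $V_\rP^\cc$.

\subsection{Comparison of the market structures}\label{app:compare}

We prove Theorem~\ref{thm}, writing $\eta$ for the common risk aversion of the firms. The equivalence follows from Proposition~\ref{prop}, because $v^\cc-v^\mm=\Delta$ and $U_\rP$ is strictly increasing. Note that $w_i(t)\ne0$ for $t<T$.

\medskip

(i) Let $\eps=0$. Then $y^\cc=y^\mm=\nabla g$ and $\bar\eta_i^\cc<\bar\eta_i^\mm$. Hence $\Psi^\cc(w,a)\ge\Psi^\mm(w,a)$, strictly unless $y(a)=w$. At a point where $y(a)=w$, we have $\partial_{a_i}\Psi^\mm=-2\eta q_i\psi_i'(\theta_i)w_i$, so this point does not maximise $\Psi^\mm$ when $w\ne0$. Thus $H^\cc(w)>H^\mm(w)$ for $w\ne0$, and $\Delta>0$. By continuity this persists for small $|\eps|$.

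\medskip

(ii) The scaling replaces $\psi_i$ by $\lambda^2\psi_i$. In either structure $\theta_i(w,a)\ge h+\gamma w_i^2$, with equality for both $i$ at $a=y^{-1}(\gamma w/\eta)$. Here
\[
\gamma^\cc=(2/\eta+1/\eta_\rP)^{-1}<(1/\eta+1/\eta_\rP)^{-1}=\gamma^\mm .
\]
Use the inequality to bound $H^\mm$ from above, and the point of equality to bound $H^\cc$ from below. With the unscaled $\psi_i$, this gives
\[
\Delta\ge\lambda^2\int_0^T\sum_i\big\{\psi_i(h+\gamma^\mm w_i^2)-\psi_i(h+\gamma^\cc w_i^2)\big\}\dd t-C,
\]
where $C$ does not depend on $\lambda$. The integral is positive, so $\Delta>0$ for large $\lambda$.

\medskip

(iii) Let $a^0$ be the minimiser of $g$. It is non-zero, since $\nabla g(0)=(l_1,l_2)\ne0$. In either structure,
\[
\Psi(0,a)\le-g(a^0)-\sum_i\psi_i(h),
\]
with equality if and only if $a=a^0$ and $y(a^0)=0$. Now $y^\mm(a^0)=\nabla g(a^0)=0$, whereas $y^\cc(a^0)=-\frac\eps2(a^0_2,a^0_1)\ne0$. As both maxima are attained, $H^\cc(0)<H^\mm(0)$.

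By continuity there is $\rho>0$ such that $H^\cc<H^\mm$ on $[-\rho,\rho]^2$. The functions $H^\cc$ and $H^\mm$ do not involve $T$, $k$ or $\delta$, and $|w_i(t)|\le|k_i|\min(T,1/\delta_i)$. Hence $\Delta<0$ under the stated condition.\hfill$\Box$

\end{document}
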